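# The Bayesian Bootstrap Solves a Nearby Problem Exactly: Finite-Sample Contraction and Coverage for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian who replaces the likelihood with a loss can sample a posterior by minimizing Dirichlet-weighted losses. The frequentist justification of this sampler has rested on smoothness, curvature or empirical process conditions. We show that convexity is enough. For any convex loss on $\mathbb R^p$ and any $n$ independent observations, a bootstrap draw is, with probability $1-\delta$, the *exact* risk minimizer under a distribution within squared Hellinger distance $(12p+2\log(1/\delta))/n$ of the truth. No other feature of the problem enters the bound, and its order is sharp. The statement is false for the M-estimator itself and for Efron's bootstrap. It yields posterior contraction in every metric at the Hellinger modulus, and a set that is both credible and confident at every sample size. It also shows that a draw cannot overfit any bounded criterion. The proof compares the laws of bootstrap draws as observations are deleted.

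## 1 Introduction

Many parameters are easier to define through a loss than through a likelihood. The Bayesian bootstrap (Rubin, 1981) equips them with a posterior: draw Dirichlet weights, minimize the weighted loss, and repeat (Newton and Raftery, 1994; Lyddon et al., 2019; Newton et al., 2021). Following Shin et al. (2020), Nie and Ročková (2022) regard this posterior as the push-forward of the weights through a single map, which they approximate by a neural network. Their examples, support vector machines and penalized median regression, are convex but not smooth.

When can such a posterior be trusted? The usual answers are asymptotic and assume a regular problem (Cheng and Huang, 2010; Lyddon et al., 2019; Rosen and Xu, 2026). The finite-sample theory of Spokoiny and Zhilova (2015) for multiplier weights needs smoothness, moment conditions and small $p^3/n$. Theorem 4.3 of Nie and Ročková (2022) permits general rates, under a bounded loss, a curvature condition and control of local Rademacher complexities. Each argument shows that the bootstrap inherits the behavior of a well-behaved M-estimator.

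We take a different route, borrowed from numerical analysis. Instead of measuring how far a draw is from the true parameter, we measure how far the true distribution must move to make the draw exactly right. For convex losses this *backward error* obeys a universal law: it is of order at most $p/n$, with a binomial tail (Theorem 4.2). We obtain three consequences.

1. The posterior contracts, in every metric, at the Hellinger modulus of continuity of the parameter.
2. An explicit set has both posterior probability and frequentist coverage at least $1-\delta$, for every $n$ and $p$ (Theorem 4.3).
3. For any bounded criterion, the weighted in-sample value at a draw is close to its population value (Theorem 4.4).

The law is due to the Dirichlet weights. It fails for the unweighted estimator already when $p=2$ (Proposition 4.5).

Section 2 defines the backward error. Section 3 describes the geometry of the bootstrap map. Section 4 states the results, and Section 5 applies them to the two examples above. The longer proofs are in the Appendix.

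### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $Ph=\int h\,dP$. The divergence between Bernoulli laws is $\mathrm{kl}(a,b)$, and
$$
\epsilon_n(p,\delta)=\frac{12p+2\log(1/\delta)}{n}.
$$
The Hellinger affinity of finite measures is $\rho(M,P)=\int\sqrt{dM\,dP}$. It is jointly concave and homogeneous of degree one, hence superadditive. For positive functions $g$,
$$
\rho^2(M,P)\le Mg\cdot P(1/g),\qquad 2\rho(M,P)=\inf_g\{Mg+P(1/g)\}.\tag{1.1}
$$
The infimum may be restricted to one countable family: simple functions with positive rational values on a countable generating algebra. For probability measures, $1-\rho^2$ lies between the squared Hellinger distance $1-\rho$ and twice that distance. Upper bounds on probabilities and expectations of non-measurable quantities refer to outer measure.

## 2 Setting the Stage

We observe independent $X_i\sim P_i$, $i\in[n]$, in a standard Borel space $\mathcal X$. Put $F_0=n^{-1}\sum_iP_i$ and let $F_n$ be the empirical distribution. In the iid case $F_0$ is the sampling distribution. Allowing unequal $P_i$ covers fixed designs, and taking the $P_i$ to be point masses covers statements conditional on the data.

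### 2.1 Parameters Defined by Convex Losses

**Assumption 1.** The loss $\ell:\mathbb R^p\times\mathcal X\to(-\infty,\infty]$ is measurable, and is convex and lower semicontinuous in $\theta$. For every finitely supported distribution $F$, the function $\theta\mapsto F\ell(\theta;\cdot)$ attains a finite minimum. The minimizer of smallest Euclidean norm, denoted $\theta(F)$, is measurable in the atoms and weights of $F$.

A draw from the bootstrap posterior is
$$
\hat\theta_w=\theta(F_w),\qquad F_w=\frac1n\sum_{i=1}^nw_i\delta_{X_i},\qquad w\sim n\times\mathrm{Dir}(1,\dots,1).\tag{2.1}
$$
Infinite losses encode constraints. A log-concave prior $\pi$ is also allowed. Since $\sum_iw_i=n$, adding the penalty $-\lambda\log\pi$ to $\sum_iw_i\ell(\theta;X_i)$ amounts to replacing $\ell$ by $\ell-(\lambda/n)\log\pi$.

For a general distribution $F$, call $\theta$ *$F$-optimal* if $\ell(\theta;\cdot)<\infty$ holds $F$-almost surely and
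$$
F[\ell(\theta';\cdot)-\ell(\theta;\cdot)]_+\ \ge\ F[\ell(\theta';\cdot)-\ell(\theta;\cdot)]_-\qquad\text{for all }\theta'.
$$
Whenever expected loss differences are defined, this says that $\theta$ minimizes the risk under $F$. The distributions for which a given $\theta$ is optimal form a set closed under mixtures.

### 2.2 Backward Error

The backward error of $\theta$ at a distribution $P$ is
$$
\eta(\theta;P)=\inf\{1-\rho^2(F,P):\ \theta\text{ is }F\text{-optimal}\},\tag{2.2}
$$
with $\inf\emptyset=1$. It needs no metric on the parameter space and no unique true parameter.

Three established ideas meet in this definition. At $P=F_n$, it is a Hellinger version of the empirical likelihood statistic (Owen, 2001; Kitamura et al., 2013), with mass allowed outside the sample. At $P=F_0$, its sublevel sets determine the modulus of continuity of Donoho and Liu (1991).

The third idea is the scenario approach (Calafiore and Campi, 2005). There the objective is fixed, and each observation contributes a convex constraint. If $\theta$ violates a new constraint with probability $V(\theta)$, then $\eta(\theta;F_0)\ge V(\theta)$. Campi and Garatti (2008) proved the sharp bound
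$$
\mathbb P\{V(\hat\theta)>\epsilon\}\le\mathbb P\{\mathrm{Bin}(n,\epsilon)\le p-1\}.\tag{2.3}
$$
This is the closest precedent for our result. It relies on the fact that at most $p$ observations change the solution when deleted. For a general loss, deleting any observation can change the solution.

## 3 The Bootstrap Map and Its Fibers

Fix the data and suppose for now that the loss is smooth and strongly convex. The weights that produce a given $\theta$ satisfy
$$
\sum_i w_i\nabla\ell(\theta;x_i)=0.
$$
These are $p$ linear equations. However nonlinear the map $w\mapsto\hat\theta_w$ is, its fibers are flat.

Dirichlet weights are normalized exponentials, and normalization does not affect the minimizer. Conditioning on a draw therefore leads to exponential measures on polyhedral cones.

### 3.1 Exponential Weights on a Cone

For an exponential variable, the mean times the density at zero equals one. The next lemma shows that imposing $p$ linear equations disturbs this identity by at most $p$ in total, however many coordinates there are.

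**Lemma 1.** *Let $V\subset\mathbb R^N$ be a subspace of codimension $p$ such that $K=V\cap(0,\infty)^N$ is nonempty. Let $y$ have density proportional to $\exp(-\sum_jy_j)$ on $K$. Put $m_j=\mathbb Ey_j$ and $b_j=\lim_{u\downarrow0}\mathbb P(y_j\le u)/u$. Then*
$$
m_jb_j\le1\quad\text{for all }j,\qquad \sum_{j=1}^N(1-m_jb_j)\le p.
$$

*Proof.* Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $u\mapsto\log\mathbb P(y_j>u)$ is concave. Its right derivative at zero exists and equals $-b_j$. Thus $\mathbb P(y_j>u)\le e^{-b_ju}$, which gives $m_jb_j\le1$.

The integral of $\exp(-s\sum_jy_j)$ over $K$ is proportional to $s^{-(N-p)}$, so $\sum_jm_j=N-p$. Since $m\in K$, for $t>0$ the set $\{y\in K:y_j>tm_j\ \forall j\}$ equals $K+tm$. It has probability $e^{-t(N-p)}$. A union bound gives
$$
1-e^{-t(N-p)}\le\sum_j\mathbb P(y_j\le tm_j).
$$
Divide by $t$ and let $t\downarrow0$ to obtain $\sum_jm_jb_j\ge N-p$. ∎

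The second half of this proof is a form of the pyramid decomposition behind the recurrence for simplex splines (Micchelli, 1980). For the bootstrap, a weight at zero is a deleted observation. The numbers $b_j$ will therefore compare leave-one-out posteriors with the full posterior.

## 4 Theory

Assumption 1 is in force throughout. We first obtain a substitute for the counting argument behind (2.3). Deleting an observation may move each draw, but its effect on the *law* of the draw is limited.

**Lemma 4.1.** *Fix $x_1,\dots,x_k$ and let $E_1,\dots,E_k$ be independent standard exponentials. Let $\hat\theta=\theta(F)$ for $F\propto\sum_iE_i\delta_{x_i}$, and define $\hat\theta^{(i)}$ likewise with the $i$th term omitted. For every $I\subset[k]$ with $|I|>2p$, all constants $g_i>0$ and every Borel set $A$,*
$$
\sum_{i\in I}\Big\{g_i\,\mathbb E[E_i\mathbf 1_A(\hat\theta)]+g_i^{-1}\,\mathbb P(\hat\theta^{(i)}\in A)\Big\}\ \ge\ 2(|I|-2p)\,\mathbb P(\hat\theta\in A).\tag{4.1}
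$$

*Proof.* See Appendix A.1.

Now retain each observation with probability $q$. We will deduce from (4.1) that parameters with a large backward error become exponentially more likely as $q$ decreases. Since the total probability stays equal to one, they must have been exponentially unlikely at $q=1$.

**Theorem 4.2.** *Let $\eta=\eta(\hat\theta_w;F_0)$ and $n>6p$. For every $q\in(0,1)$,*
$$
\mathbb E\left[\Big(\frac{1-q\eta}{1-\eta}\Big)^{n-6p}\right]\le q^{-6p},\tag{4.2}
$$
*where the expectation is over data and weights. Consequently, for $6p/n<\epsilon<1$,*
$$
\mathbb P(\eta\ge\epsilon)\le\exp\{-n\,\mathrm{kl}(6p/n,\epsilon)\}.\tag{4.3}
$$
*In particular, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the draw $\hat\theta_w$ is $F$-optimal for some $F$ with $1-\rho^2(F,F_0)\le\epsilon_n(p,\delta)$.*

*Proof.* See Appendix A.2.

The right side of (4.3) is the Chernoff bound for the right side of (2.3), with $6p$ in place of $p-1$. At this price, the scenario law extends from random convex constraints to arbitrary convex losses.

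The theorem also describes the map learned by the deep bootstrap. Apply it with sample space $[n]$ and $P_i=\delta_i$. For every data set, with posterior probability at least $1-\delta$, the draw also minimizes the loss under weights $v$ satisfying
$$
\sum_iv_i=n,\qquad \Big(\frac1n\sum_i\sqrt{v_i}\Big)^2\ge1-\epsilon_n(p,\delta).
$$
For the Dirichlet weights themselves, the squared average tends to $\pi/4$. Thus, when $p\ll n$, nearly every draw could have come from nearly uniform weights.

**Remark 1 (Contraction in every metric).** For a metric $d$ and a target $\theta_0$, define
$$
\omega(\epsilon)=\sup\{d(\theta,\theta_0):\ \theta\text{ is }F\text{-optimal},\ 1-\rho^2(F,F_0)\le\epsilon\}.
$$
Theorem 4.2 gives $d(\hat\theta_w,\theta_0)\le\omega(\epsilon_n(p,\delta))$ on one event of probability $1-\delta$, simultaneously for all $d$.

This modulus also governs lower bounds. For iid data and $1-\rho^2(F,F_0)\le\epsilon$, the two error probabilities of any test between $F$ and $F_0$ sum to at least $(1-\epsilon)^n/2$. No estimator can therefore separate their parameters with confidence $1-\delta$ when $\epsilon<\log(1/(4\delta))/(2n)\le1/2$. Once $\log(1/(4\delta))\ge p$, a single draw attains this two-point benchmark at every $F_0$, up to universal factors in the error and the sample size.

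We turn to uncertainty quantification. Define the data-dependent set
$$
C_\delta=\{\theta:\ \eta(\theta;F_n)\le\epsilon_n(p+1,\delta)\}.
$$
Say that $\theta_0$ *satisfies the score equation* if there is an $F_0$-integrable $\psi$ with $\psi(x)\in\partial\ell(\theta_0;x)$ almost surely and $F_0\psi=0$. Every risk minimizer does so when the loss is real-valued with integrable differences, because expectation and subdifferential then commute (Bertsekas, 1973). The same holds after adding a convex penalty or constraint that does not depend on $x$.

**Theorem 4.3.** *For every $n$, $p$ and $\delta\in(0,1)$:*

1. *For every data set, $C_\delta$ has posterior probability at least $1-\delta$.*
2. *For all $P_1,\dots,P_n$ and every $\theta_0$ satisfying the score equation, $\mathbb P(\theta_0\in C_\delta)\ge1-\delta$.*

*Proof.* See Appendix A.3.

Finite-sample validity of Dirichlet weights for a nonnegative scalar mean is the subject of a conjecture of Gaffke (2005); see Vlassis and Thomas (2026) for a proof. For several moment conditions, the distribution-free thresholds we know for empirical likelihood statistics contain a term of order $p\log n$ (Agrawal et al., 2021), except in the multinomial case (Agrawal, 2020). Theorem 4.3 has no such logarithm, and it also controls the posterior mass of the region.

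The next result concerns criteria that need not be related to the loss.

**Theorem 4.4.** *Let $h:\mathbb R^p\times\mathcal X\to[0,1]$ be any measurable function. With probability at least $1-\delta$ over data and weights,*
$$
\Big|\sqrt{F_wh(\hat\theta_w,\cdot)}-\sqrt{F_0h(\hat\theta_w,\cdot)}\Big|\le\sqrt{\epsilon_n(p+1,\delta)}.
$$

*Proof.* See Appendix A.4.

There is no continuity or complexity condition on $h$. Such guarantees are known for private algorithms, compression schemes and outputs of bounded description length (Cummings et al., 2016). In expectation, they follow from bounds on individual mutual informations (Bu et al., 2020). Here the draw is reported with infinite precision, may depend on every observation, and may reveal some observations exactly.

Finally, we show that the weights are essential and that the dependence on $p$ is right.

**Proposition 4.5.**

1. *For all $N>n$ there are a loss on $\mathbb R^2$ satisfying Assumption 1 and an iid sampling distribution $F_0$ such that the M-estimator $\theta(F_n)$, and every draw of Efron's bootstrap, has backward error at $F_0$ at least $1-n/N$.*
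2. *The number $6p$ in (4.2) cannot be replaced by a number smaller than $p$.*

*Proof.* See Appendix A.5.

**Remark 2 (Unbounded scores).** When scores are unbounded, a small Hellinger neighborhood can contain distributions with any parameter value. For confidence sets this is unavoidable (Bahadur and Savage, 1956). For contraction, one can condition on all observations lying in a set of high probability, and apply Theorem 4.2 on that set with the conditional laws. Theorem 4.4 needs no truncation.

## 5 Backward Error in Bayesian Practice

One inequality converts backward error into familiar bounds. If $h\ge-b$ on $\mathcal X$, $\sigma^2=\mathrm{Var}_Ph<\infty$ and $1-\rho^2(F,P)\le\epsilon\le1$, then
$$
Ph-Fh\le2\sigma\sqrt\epsilon+\epsilon(Ph+b).\tag{5.1}
$$
To see this, put $g=h+b+c$ with $c>0$, and let $\mu=Pg$. The identity
$$
\frac1g=\frac1\mu-\frac{g-\mu}{\mu^2}+\frac{(g-\mu)^2}{\mu^2g}
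$$
gives $P(1/g)\le\mu^{-1}\{1+\sigma^2/(\mu c)\}$. By (1.1), $Fg\ge(1-\epsilon)\mu-\sigma^2/c$. Optimizing over $c$ proves (5.1).

As a first application, let $\theta_0$ minimize the risk over a convex parameter set on which $|\ell(\theta;x)-\ell(\theta_0;x)|\le b$. Write $\Delta(\theta)$ for the excess risk and let $\epsilon=\epsilon_n(p,\delta)\le1$. Take $h=\ell(\hat\theta_w;\cdot)-\ell(\theta_0;\cdot)$, for which $Fh\le0$. With probability at least $1-\delta$,
$$
\Delta(\hat\theta_w)\le2b\sqrt\epsilon+2b\epsilon.
$$
If the variance of each loss difference is at most $B\Delta(\theta)$, the same argument gives $\Delta(\hat\theta_w)\le4(B+b)\epsilon$.

For convex losses, this removes the Rademacher condition of Nie and Ročková (2022). That condition is not automatic: uniform convergence can fail for bounded convex losses in two dimensions (Feldman, 2016).

### 5.1 Bayesian Support Vector Machines

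Let $x=(z,y)$ with $y\in\{-1,1\}$ and use the hinge loss $(1-yz^\top\theta)_+$, with a flat, Gaussian or Laplace prior. Let $\mathrm{err}$ be the population misclassification rate of a draw, and let $\mathrm{err}_w$ be its weighted training error. Theorem 4.4 gives, with probability at least $1-\delta$,
$$
\sqrt{\mathrm{err}}\le\sqrt{\mathrm{err}_w}+\sqrt{\frac{12(p+1)+2\log(1/\delta)}{n}}.
$$
No margin or moment condition is needed. When $\mathrm{err}_w=0$, this is the optimal rate that Bousquet et al. (2020) obtained for the hard-margin machine. The bound also holds for non-separable data, where the number of support vectors can be of order $n$. The usual Vapnik–Chervonenkis bound of this form has an additional factor $\log(n/p)$.

### 5.2 Bayesian LAD Regression

Let $\ell(\theta;x)=|y-z^\top\theta|-|y|+(\lambda/n)\|\theta\|_1$ and $R_P(\theta)=P\ell(\theta;\cdot)$. Suppose that $\Sigma=Pzz^\top$ is invertible and that $z^\top\Sigma^{-1}z\le K^2$ on the range of the covariates. Write $\|u\|_\Sigma^2=u^\top\Sigma u$.

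Apply (5.1) to the difference of absolute residuals at $\theta$ and $\theta'$. Every $\theta$ with $\eta(\theta;P)\le\epsilon<1$ satisfies
$$
R_P(\theta)-R_P(\theta')\le\{2\sqrt\epsilon+(1+K)\epsilon\}\,\|\theta-\theta'\|_\Sigma\qquad\text{for all }\theta'.\tag{5.2}
$$
With $P=F_0$, this bounds the slope of the penalized population risk at a posterior draw. It holds for every $\lambda$, and the errors may be discrete, heteroscedastic or without moments.

With $P=F_n$, it bounds the slope of the observed criterion throughout $C_\delta$. Wherever $R_P$ exceeds its minimum by at least $\kappa$ times the squared $\Sigma$-distance to the minimizer, (5.2) bounds that distance by $\{2\sqrt\epsilon+(1+K)\epsilon\}/\kappa$.

## 6 Discussion

For a convex loss, the Bayesian bootstrap has a frequentist guarantee that depends only on the dimension and the sample size. Smoothness and curvature enter afterwards, through the deterministic question of how far the parameter moves when the distribution does.

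The results have limits. The set $C_\delta$ is conservative, so Theorem 4.3 does not say that ordinary percentile intervals are calibrated. We do not know whether the factor 6 can be lowered to 1. The theorems concern the exact bootstrap map, so the error of a trained generator has to be controlled separately.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Write $\ell_i=\ell(\cdot;x_i)$. Since $k>2p$, we have $k\ge p+2$.

**Step 1: reduction to smooth losses in general position.** Both sides of (4.1) are finite measures in $A$. It suffices to compare their integrals against nonnegative bounded continuous functions. By dominated convergence, the inequality passes to any limit in which $\hat\theta$ and all $\hat\theta^{(i)}$ converge almost surely.

Add $\varepsilon\|\theta\|^2$ to each $\ell_i$. As $\varepsilon\downarrow0$, the resulting minimizers converge to the minimum-norm minimizers. We may therefore fix $\varepsilon>0$.

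Write $\ell_i=\sup_{j\ge1}a_{ij}$ with $a_{ij}$ affine, and define
$$
\ell_i^N(\theta)=\frac1N\log\Big(\frac1N\sum_{j\le N}e^{Na_{ij}(\theta)}\Big)+\varepsilon\|\theta\|^2+\langle c_i^N,\theta\rangle,\qquad\|c_i^N\|\le\frac1N.
$$
The first term lies between $\max_{j\le N}a_{ij}-N^{-1}\log N$ and $\ell_i$.

Fix positive weights on any nonempty subset of indices. The minimizers of $\sum_iw_i\ell_i^N$ are bounded, by the lower bound and the quadratic term. For each $r$, any limit point $\theta^*$ satisfies
$$
\sum_iw_i\Big\{\max_{j\le r}a_{ij}(\theta^*)+\varepsilon\|\theta^*\|^2\Big\}\le\min_\theta\sum_iw_i\{\ell_i(\theta)+\varepsilon\|\theta\|^2\}.
$$
Letting $r\to\infty$ identifies $\theta^*$ as the unique minimizer on the right. Hence it suffices to treat the smooth, strongly convex losses $\ell_i^N$. We drop the superscript.

Let $\Psi(\theta)$ be the $p\times k$ matrix with columns $\nabla\ell_i(\theta)$. Let $O$ be the open set on which every $p$ of these columns are linearly independent. We claim that $c=(c_1,\dots,c_k)$ can be chosen so that $\mathbb P(\hat\theta\in O)=1$.

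For fixed $w>0$, the minimizer depends on $c$ only through $\sum_iw_ic_i$. Since $k>p$, any $p$ of the vectors $c_i$ can vary freely while this sum stays fixed. The corresponding minor of $\Psi(\hat\theta)$ therefore vanishes only on a Lebesgue-null set of $c$. Fubini's theorem proves the claim.

**Step 2: disintegration along fibers.** We use the change of variables behind exact density formulas for M-estimators (Skovgaard, 1990). For $\theta\in O$ and a set $B$ of $p$ indices, the equation $\Psi(\theta)w=0$ determines $w_B$ from $w_{B^c}$. Put
$$
K_\theta=\ker\Psi(\theta)\cap(0,\infty)^k,\qquad \sigma_\theta(dw)=\frac{dw_{B^c}}{|\det\Psi_B(\theta)|}.
$$
The measure $\sigma_\theta$ does not depend on $B$. It equals Lebesgue measure on the kernel divided by $\det(\Psi\Psi^\top)^{1/2}$.

Let $H_w=\sum_iw_i\nabla^2\ell_i(\theta)$. Differentiating the equation with $w_{B^c}$ fixed gives $H_w\,d\theta+\Psi_B\,dw_B=0$. Since minimizers are unique, $(\theta,w_{B^c})\mapsto w$ is injective where $w>0$. The joint law of $(\hat\theta,E)$ is therefore
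$$
\mathbf 1\{\theta\in O,\ w\in K_\theta\}\,e^{-\sum_jw_j}\det H_w\;\sigma_\theta(dw)\,d\theta.\tag{A.1}
$$
Write each Hessian as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula gives
$$
\det H_w=\sum_{|\alpha|=p}\gamma_\alpha(\theta)\,w^\alpha,\qquad\gamma_\alpha(\theta)\ge0.
$$
Let $Z_\alpha(\theta)$ be the mass of $w^\alpha e^{-\sum_jw_j}\sigma_\theta(dw)$ on $K_\theta$. If $K_\theta$ is empty, all terms containing $Z_\alpha$ below are zero. Otherwise normalize this measure, and let $m_{\alpha i}$ be the mean of $w_i$ and $b_{\alpha i}=\lim_{u\downarrow0}\mathbb P(w_i\le u)/u$. Then
$$
\begin{aligned}
\mathbb P(\hat\theta\in A)&=\int_{A\cap O}\sum_\alpha\gamma_\alpha Z_\alpha\,d\theta,\\
\mathbb E[E_i\mathbf 1_A(\hat\theta)]&=\int_{A\cap O}\sum_\alpha\gamma_\alpha Z_\alpha m_{\alpha i}\,d\theta,\\
\mathbb P(\hat\theta^{(i)}\in A)&\ge\int_{A\cap O}\sum_{\alpha:\alpha_i=0}\gamma_\alpha Z_\alpha b_{\alpha i}\,d\theta.
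\end{aligned}\tag{A.2}
$$
The first two lines follow directly from (A.1). For the third, choose $B$ not containing $i$. The unnormalized density of $w_i$ at $u$ is the integral over the slice $w_i=u$.

On the slice $w_i=0$, each coordinate of $w_B$ is a nonzero linear function of the free coordinates, because $\theta\in O$ and $k\ge p+2$. Dominated convergence thus shows that the slice integral converges as $u\downarrow0$ to the integral at $w_i=0$. This integral equals $Z_\alpha b_{\alpha i}$. It is also the integral that appears in (A.1) for the problem without observation $i$. This proves the third line.

**Step 3: the cone lemma.** Fix $\theta$ with $K_\theta\ne\emptyset$, and fix $\alpha$. Split each $w_i$ into a sum of $\alpha_i+1$ positive coordinates. The resulting vectors form a cone as in Lemma 1, of codimension $p$ in $\mathbb R^{k+p}$.

The splittings of $w_i$ have volume proportional to $w_i^{\alpha_i}$. The law in Lemma 1 therefore projects onto the normalized measure $w^\alpha e^{-\sum_jw_j}\sigma_\theta(dw)$. Indices with $\alpha_i=0$ are not split, and at most $p$ indices have $\alpha_i>0$. With $I_\alpha=\{i\in I:\alpha_i=0\}$, Lemma 1 gives
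$$
\sum_{i\in I_\alpha}\big(g_im_{\alpha i}+g_i^{-1}b_{\alpha i}\big)\ge2\sum_{i\in I_\alpha}\sqrt{m_{\alpha i}b_{\alpha i}}\ge2\sum_{i\in I_\alpha}m_{\alpha i}b_{\alpha i}\ge2(|I|-2p).
$$
Multiply by $\gamma_\alpha Z_\alpha$, sum over $\alpha$ and integrate over $A\cap O$. By (A.2), this proves (4.1). ∎

### A.2 Proof of Theorem 4.2

Let $\bar\eta(\theta)$ be the infimum of $1-\rho^2(F,F_0)$ over mixtures $F$ of finitely supported distributions $F'$ with $\theta(F')=\theta$. Then $\eta(\theta;F_0)\le\bar\eta(\theta)$. We prove the theorem for $\bar\eta$. Apart from measurability, the only property of the statistic $\theta(\cdot)$ that we use is (4.1).

**Step 1: a pointwise inequality.** For nonempty $S\subset[n]$, let $F_S\propto\sum_{i\in S}E_i\delta_{X_i}$ and $\theta_S=\theta(F_S)$. Set $\theta_\emptyset=0$. Let $\nu$ be the sum of the laws of all $\theta_S$, and let $f_S$ be the density of $\theta_S$ with respect to $\nu$. The draw $\hat\theta_w$ has density $f_{[n]}$.

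Using regular conditional distributions, define for $i\in S$ the finite measure
$$
M_{S,i}(\cdot)=\mathbb E[E_i\mathbf 1\{X_i\in\cdot\}\mid\theta_S=\theta].
$$
The sum $\sum_{i\in S}E_i$ is independent of $F_S$. Hence, almost everywhere on $\{f_S>0\}$,
$$
\sum_{i\in S}M_{S,i}=|S|\,\mathbb E[F_S\mid\theta_S=\theta].\tag{A.3}
$$
The conditional expectation on the right is one of the mixtures defining $\bar\eta(\theta)$.

Apply (4.1) given the data, with $g_i(X_i)$ as the constants, and take expectations. Since $\theta_{S\setminus i}$ is independent of $X_i$, for $I\subset S$ we get, $\nu$-almost everywhere,
$$
\sum_{i\in I}\{f_S\,M_{S,i}g_i+f_{S\setminus i}\,P_i(1/g_i)\}\ge2(|I|-2p)f_S.
$$
For $|I|\le2p$ this is trivial. Outside a single null set, it holds for all $S$, all $I$ and all $g_i$ in the countable family of (1.1).

Define $d_{S,i}=\{f_S-\rho(f_SM_{S,i},f_{S\setminus i}P_i)\}_+$. Minimize over the $g_i$ and take $I=\{i:d_{S,i}>0\}$. This gives
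$$
\rho(f_SM_{S,i},\,f_{S\setminus i}P_i)\ge f_S-d_{S,i},\qquad\sum_{i\in S}d_{S,i}\le2p\,f_S.\tag{A.4}
$$

**Step 2: thinning.** Fix $\theta$ outside the null sets above, with $f_{[n]}(\theta)>0$. For $q\in(0,1)$ put
$$
r=\frac q{1-q},\qquad a_S=q^{|S|}(1-q)^{n-|S|},\qquad f(q)=\sum_Sa_Sf_S>0.
$$
As a function of $\theta$, $f(q)$ is a probability density. Define
$$
t_i=\frac{\sum_{S\ni i}a_Sf_S}{f(q)},\qquad M_i=\frac{\sum_{S\ni i}a_Sf_SM_{S,i}}{f(q)},\qquad d_i=\frac{\sum_{S\ni i}a_Sd_{S,i}}{f(q)}.
$$
Also let $z_i=1-t_i$, $T=\sum_it_i>0$ and $Z=n-T$.

Since $a_S=ra_{S\setminus i}$, we have $\sum_{S\ni i}a_Sf_{S\setminus i}=rz_if(q)$. Superadditivity of $\rho$ and (A.4) give
$$
\sqrt{rz_i}\,\rho(M_i,P_i)\ge y_i:=(t_i-d_i)_+,\qquad\sum_id_i\le2p.\tag{A.5}
$$
By (A.3), $\sum_iM_i=TF$ for one of the mixtures $F$ defining $\bar\eta$. Therefore
$$
U:=\sqrt r\sum_i\rho(M_i,P_i)\le\sqrt r\,\rho(TF,nF_0)\le\sqrt{rnT(1-\bar\eta)}.\tag{A.6}
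$$

We next bound $U$ from below. Let $Y=\sum_iy_i\ge(T-2p)_+$, and let $\varphi(u)=u\sqrt{1+u}$, which is convex on $[0,\infty)$. By (A.5), $z_i=0$ forces $y_i=0$. If $Z>0$, then $y_i+z_i\le1$ and Jensen's inequality give
$$
U\ge\sum_{z_i>0}\frac{y_i}{\sqrt{z_i}}\ge\sum_{z_i>0}z_i\,\varphi(y_i/z_i)\ge Z\varphi(Y/Z).
$$
Thus $U^2Z\ge Y^2(Y+Z)\ge(T-2p)_+^2(n-2p)$. This also holds when $Z=0$, because then $Y=0$. Combining it with (A.6) and $T\le n$,
$$
rZ(1-\bar\eta)\ge\frac{(T-2p)_+^2}{T}\Big(1-\frac{2p}n\Big)\ge(T-4p)\Big(1-\frac{2p}n\Big)\ge T-6p.
$$
Substituting $T=n-Z$ and $r=q/(1-q)$ yields
$$
\frac Z{1-q}\ge\frac{n-6p}{1-q\bar\eta}.\tag{A.7}
$$

**Step 3: integration.** Differentiating the polynomial $f$ and using (A.7),
$$
\frac{qf'(q)}{f(q)}=T-rZ=n-\frac Z{1-q}\le6p-(n-6p)\frac{q\bar\eta}{1-q\bar\eta}.
$$
Hence $f(q)\,q^{-6p}(1-q\bar\eta)^{-(n-6p)}$ is nonincreasing on $(0,1)$. Since $f(1)=f_{[n]}>0$, this forces $\bar\eta<1$, and
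$$
f_{[n]}(\theta)\Big(\frac{1-q\bar\eta}{1-\bar\eta}\Big)^{n-6p}\le q^{-6p}f(q).
$$
Integrating against $\nu$ proves (4.2). Markov's inequality with $q=6p/(n\epsilon)$ proves (4.3).

For the last assertion, use $\mathrm{kl}(a,\epsilon)\ge(\epsilon-a)^2/(2\epsilon)$ for $a\le\epsilon$. With $t=\log(1/\delta)$ and $\epsilon=\epsilon_n(p,\delta)<1$,
$$
n\,\mathrm{kl}(6p/n,\epsilon)\ge\frac{(6p+2t)^2}{4(6p+t)}\ge t.
$$
On the event $\bar\eta<\epsilon$, a suitable $F$ exists. If $\epsilon_n(p,\delta)\ge1$, take $F=F_w$. ∎

### A.3 Proof of Theorem 4.3

Part 1 is Theorem 4.2 with $P_i=\delta_{x_i}$. For part 2 we may assume $\epsilon_n(p+1,\delta)<1$. We will apply Theorem 4.2 to a dual problem in dimension $p+1$.

Let $\mathcal X_0$ be a Borel set of full $F_0$-measure on which $\psi(x)\in\partial\ell(\theta_0;x)$ and $\psi(x)$ belongs to the support of the law of $\psi$ under $F_0$. All observations lie in $\mathcal X_0$ almost surely. If a distribution $Q$ on $\mathcal X_0$ has $Q\psi=0$, the subgradient inequality shows that $\theta_0$ is $Q$-optimal.

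**Step 1: the dual loss.** For $\beta=(a,v)\in\mathbb R\times\mathrm{span}\,\psi(\mathcal X_0)$, let $g_\beta=a+v^\top\psi$. Define
$$
\tilde\ell(\beta;x)=a+\frac1{g_\beta(x)}\qquad\text{if }g_\beta\ge0\text{ on }\mathcal X_0,
$$
and $\tilde\ell=\infty$ at all other $\beta\in\mathbb R^{p+1}$. This loss is convex and lower semicontinuous. On its domain, $a=\|g_\beta\|_{L_1(F_0)}$, which is a norm of $\beta$. Its sublevel sets are therefore compact, and Assumption 1 holds on $\mathcal X_0$.

We claim that
$$
\min_\beta F_n\tilde\ell(\beta;\cdot)\le2\sqrt{1-\eta(\theta_0;F_n)}.\tag{A.8}
$$
On the convex cone generated by $\{(1,\psi(x)):x\in\mathcal X_0\}$, define $R(u)$ as the supremum of $2\rho(Q,F_n)$ over finitely supported measures $Q$ on $\mathcal X_0$ with $(Q1,Q\psi)=u$. The function $R$ is finite and concave.

The point $(1,0)$ lies in the relative interior of this cone. Otherwise some $v^\top\psi$ would be nonnegative and not identically zero on $\mathcal X_0$. This contradicts $F_0\psi=0$ and the choice of $\mathcal X_0$.

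Let $\beta=(a,v)$ be a supergradient of $R$ at $(1,0)$, with $v\in\mathrm{span}\,\psi(\mathcal X_0)$. Then
$$
2\rho(Q,F_n)-Qg_\beta\le R(1,0)-a\qquad\text{for all }Q.
$$
Taking large point masses shows that $g_\beta\ge0$ on $\mathcal X_0$ and that $g_\beta>0$ at the observations. Taking $dQ=g_\beta^{-2}dF_n$ gives $F_n\tilde\ell(\beta;\cdot)\le R(1,0)$. The latter is at most the right side of (A.8), which proves the claim.

**Step 2: bootstrapping the dual.** Let $\hat\beta=(\hat a,\hat v)$ be the bootstrap draw for $\tilde\ell$, and write $\hat g=g_{\hat\beta}$. Optimality under scaling of $\hat\beta$ gives $F_w(1/\hat g)=\hat a>0$, so the minimum equals $2\hat a$. Since $\mathbb E_wF_w=F_n$, (A.8) implies
$$
\mathbb E_w\hat a\le\sqrt{1-\eta(\theta_0;F_n)}.\tag{A.9}
$$

Suppose that $\hat\beta$ is $F$-optimal for $\tilde\ell$. Comparing it with $c\hat\beta$ and letting $c\downarrow1$ gives $F(1/\hat g)\le\hat a$. By Cauchy–Schwarz,
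$$
\rho^2(F,F_0)\le F(1/\hat g)\,F_0\hat g\le\hat a^2.
$$
Thus the backward error of $\hat\beta$ is at least $1-\hat a^2$.

Put $\Phi(u)=\{q+(1-q)u^{-2}\}^{n-6(p+1)}$. Theorem 4.2 gives $\mathbb E\Phi(\hat a)\le q^{-6(p+1)}$. The function $\Phi$ is convex and decreasing, so Jensen's inequality and (A.9) yield
$$
\mathbb E\,\Phi\Big(\sqrt{1-\eta(\theta_0;F_n)}\Big)\le q^{-6(p+1)}.
$$
This is (4.2) for $\eta(\theta_0;F_n)$, with $p+1$ in place of $p$. The tail calculation at the end of Appendix A.2 completes the proof. ∎

### A.4 Proof of Theorem 4.4

Consider the $(p+1)$-dimensional statistic $F\mapsto(\theta(F),\,Fh(\theta(F),\cdot))$. We show that it satisfies (4.1) with $p+1$ in place of $p$.

Fix the data. Suppose first that each $h_i=h(\cdot,x_i)$ is smooth and compactly supported. On $\mathbb R^p\times[0,1]$, consider the losses
$$
\ell_i(\theta)+\varepsilon\|\theta\|^2+\gamma\{\tau-h_i(\theta)\}^2.
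$$
The Hessian of the last term is a positive semidefinite matrix plus $-2\gamma(\tau-h_i)\nabla^2h_i$ in the $\theta$ block. The losses are therefore convex when $\gamma\sup_{i,\theta}\|\nabla^2h_i(\theta)\|\le\varepsilon$, and Lemma 4.1 applies to them.

At a weighted minimizer, $\tau$ is the weighted mean of the $h_i(\theta)$. By strong convexity, $\theta$ is within $\sqrt{\gamma/\varepsilon}$ of the minimizer for $\gamma=0$. Letting $\gamma\downarrow0$ and then $\varepsilon\downarrow0$ proves (4.1) for the enlarged statistic.

For measurable $h_i$, choose smooth compactly supported approximations with values in $[0,1]$ that converge almost everywhere under the laws of $\hat\theta$ and all $\hat\theta^{(j)}$. The enlarged statistics then converge almost surely, so (4.1) persists.

Now apply Appendix A.2 to this statistic. Write $h=h(\hat\theta_w,\cdot)$. With probability at least $1-\delta$, there is a mixture $F$ with $Fh=F_wh$ and $1-\rho^2(F,F_0)\le\epsilon_n(p+1,\delta)$.

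Write $Fh=\sin^2s$ and $F_0h=\sin^2t$ with $s,t\in[0,\pi/2]$. Splitting $1=h+(1-h)$ and applying Cauchy–Schwarz to each part gives $\rho(F,F_0)\le\cos(s-t)$. Therefore
$$
|\sin s-\sin t|\le|\sin(s-t)|\le\sqrt{\epsilon_n(p+1,\delta)}.\qquad∎
$$

### A.5 Proof of Proposition 4.5

**Part 1.** Let $F_0$ be uniform on $[N]$ and put $a_x=(n+1)^x$. Let $\mathcal F$ be the finite set of distributions on $[N]$ whose masses are multiples of $1/n$. It contains $F_n$ and every Efron resample.

By uniqueness of base-$(n+1)$ expansions, $s(F)=\sum_xF(x)a_x$ is injective on $\mathcal F$. Choose smooth compactly supported functions $h_x:\mathbb R\to[0,1]$ with $h_x(s(F))=\mathbf 1\{F(x)=0\}$ for all $F\in\mathcal F$. On $\mathbb R\times[0,1]$ define
$$
\ell((s,\tau);x)=(s-a_x)^2+\gamma\{\tau-h_x(s)\}^2.
$$
As in Appendix A.4, this loss is convex for small $\gamma>0$.

For $F\in\mathcal F$, the point $(s(F),0)$ minimizes the expectations of both terms and is the unique minimizer. Suppose that it is also $F'$-optimal. Optimality in $\tau$ forces $\sum_xF'(x)h_x(s(F))=0$. Thus $F'$ is carried by the support of $F$, which has at most $n$ points. It follows that $\rho^2(F',F_0)\le n/N$.

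**Part 2.** Let $x=(j,u)$ be uniform on $[p]\times[0,1]$. Set $\ell(\theta;x)=\sum_k\theta_k$ if $\theta\in[0,1]^p$ and $\theta_j\ge u$, and $\ell=\infty$ otherwise.

Whatever the weights, the coordinate $\hat\theta_j$ is the largest observed $u$ with label $j$, or zero if there is none. Any $F$ for which $\hat\theta$ is optimal gives no mass to violated constraints. Hence
$$
\eta\ge V=\frac1p\sum_j(1-\hat\theta_j).
$$
As $n\to\infty$, the variables $n(1-\hat\theta_j)/p$ converge jointly to independent standard exponentials. So $nV$ converges in law to $\Gamma\sim\mathrm{Gamma}(p,1)$.

Since $(1-q\eta)/(1-\eta)\ge1+(1-q)V$, Fatou's lemma gives, for any fixed $k$,
$$
\liminf_{n\to\infty}\mathbb E\left[\Big(\frac{1-q\eta}{1-\eta}\Big)^{n-k}\right]\ge\mathbb Ee^{(1-q)\Gamma}=q^{-p}.
$$
This exceeds $q^{-k}$ whenever $k<p$. ∎
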